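# Neural associative memory and the sharp range of the binomial approximation to the Willshaw–Palm distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical theory of the Willshaw memory treats dendritic potentials as binomial. Knoblauch (2008) gave a sufficient condition for the true and binomial central moments to agree asymptotically at maximal memory load. We find the sharp conditions. Let address and content patterns have lengths $m,n$ and activities $k\le m/2$, $l\le n/2$. Let the cue have $z$ active units, let $\epsilon$ be the error tolerance, and put $L=\ln\frac{n-l}{\epsilon l}$ and $\tau=\frac km L\ln(2+z/L)$. At maximal load, the difference of the $d$-th central moments vanishes if $\tau L^{\lfloor d/2\rfloor}\to0$, and the total variation distance vanishes if $\tau\to0$. Both conditions are necessary when $z\asymp k$ and $n$ is polynomial in $m$. Suppose in addition that $k/\ln m\to\infty$, $l=o(n)$, and the network is hetero-associative. For cues without false units, the binomial error probability is then asymptotically exact if and only if $\tau L\to0$, and the binomial pattern capacity is exact if and only if $k=o(m)$. If a fixed fraction $e^{-g}\in(0,1)$ of the cue is false, the ratio of true to binomial capacity is $\min\{1,g^2/(2\tau)\}+o(1)$. The results hold for both fixed and random pattern activity.

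**Key words.** Willshaw model, storage capacity, binomial approximation, total variation, occupancy problem

**AMS subject classifications.** 92B20, 60C05, 60F10

## 1. Introduction

An *associative memory* stores pairs of address and content patterns and recovers a content pattern from a damaged copy of its address. In the network of Steinbuch and Willshaw [14, 16], each synapse is a single bit, which is switched on when its two neurons are active together. The usual analysis treats these bits as independent, so that the input to a neuron is binomial. The true law is the *Willshaw–Palm distribution*.

The binomial approximation was justified for logarithmic activity by Palm [11], and up to $k=n^{1/3}$ by Palm and Sommer [12]. Larger activities matter because most synapses are then switched on and the network can be compressed [9]. The widest range known to us is due to Knoblauch [8, Theorem 5.3]. For random pattern activity at maximal load, he showed that the $d$-th central moments agree in the limit if

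$$\frac km\Big(\ln\frac n{\epsilon l}\Big)^d\ln z\to0. \tag{1.1}$$

He deduced agreement of all central moments for $k=O(m^P)$ with $P<1$ and polynomial $n$, and for $k=O(n/\ln^2n)$ in symmetric networks. The theorem does not address necessity, fixed pattern activity, or the small tail probabilities that determine capacity.

Knoblauch, Palm and Sommer [9] build on this range and discuss corrections for linear activity. The rigorous capacity results in [7, 10] concern logarithmic activity. The same distribution occurs in group testing, where Yu, Daly and Johnson [17] approximate it by a negative binomial law.

Here we determine where the binomial theory stops being valid.

* Theorem 5.5 lowers the exponent $d$ in (1.1) to $\lfloor d/2\rfloor+1$, a gain for every $d\ge3$. The new condition is necessary when $z\asymp k$ and $n$ is polynomial in $m$. In that setting the theorem also gives the sharp condition for convergence in total variation and, if $k/\ln m\to\infty$, for the error probability. It covers fixed and random activity, and auto-association with the conventions of section 3.3.
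* Theorems 5.6 and 5.7 give the true capacity of densely potentiated hetero-associative networks, under a size condition that holds for polynomial $n$. For sparse content patterns and cues with false units, the binomial capacity fails at a sharp threshold with an explicit constant.

Table 5.1 lists the resulting ranges of $k$.

Several tools are borrowed. Conditioning on unit usage is due to Buckingham and Willshaw [2], and the real-rootedness argument to Vatutin and Mikhailov [15]. We also use an inequality of Ehm [6], the Krawtchouk expansion (see Roos [13]), and the Mayer expansion of statistical mechanics.

Section 2 describes the model. Section 3 studies the potential given the unit usage, section 4 expands its moments, and section 5 carries out the comparison.

## 2. Binary associative networks

### 2.1. Learning and retrieving patterns

The network stores $M$ independent random pairs of binary patterns. Put $p=k/m$ and $q=l/n$. Under *fixed activity*, an address pattern is a uniform $k$-subset of the $m$ address units. Under *random activity*, each unit is active independently with probability $p$. In hetero-association, a given content neuron is active with probability $q$, independently of the address.

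A synapse is switched on if its two neurons are active in a common pair. Noise also switches on each synapse independently, with probability $1-\tilde p_0$. The other synapses are *silent*. A synapse is therefore silent with probability

$$p_0=1-p_1=\tilde p_0(1-pq)^M .$$

Fix a content neuron and a cue of $z\le m$ address units, chosen independently of the patterns. Let $I_i$ indicate that the synapse from the $i$-th cue unit is silent, and put $Y=Y_z=\sum_{i\le z}I_i$. The dendritic potential is $X=z-Y$. Its law is called $p_{\rm Ph}$ for fixed activity and $p_{\rm Wh}$ for random activity [8].

With $X_B\sim\mathrm{Bin}(z,p_1)$, we study

$$\Delta^{(d)}=E(X-EX)^d-E(X_B-EX_B)^d,\qquad \delta=d_{\rm TV}(X,X_B),\qquad Q=\frac{\mathrm{pr}[X=z]}{p_1^z}.$$

Throughout, $k,l\ge1$ and $p,q\le1/2$. The numbers $\tilde p_0\in(0,1]$, $\epsilon\in(0,1)$ and $d\ge2$ are fixed, and $s=\lfloor d/2\rfloor$. Limits are taken along sequences of parameters with $m\to\infty$. We write $\sim$ if the ratio tends to one and $\asymp$ if it stays between positive constants. The letter $c$ denotes positive constants.

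### 2.2. Retrieval errors and storage capacity

Suppose the cue consists of $z-f$ units of a stored address and $f$ false units. All neurons use a common threshold $z-y$. We let $M$ count the pairs other than the one being retrieved, which changes capacities by one.

The add-error probability is $p_{01}=\mathrm{pr}[Y_z\le y]$, and the miss-error probability is $p_{10}=\mathrm{pr}[Y_f>y]$. The quality requirement $(n-l)p_{01}+lp_{10}\le\epsilon l$ of [8] becomes

$$e^{L}\,\mathrm{pr}[Y_z\le y]+\epsilon^{-1}\mathrm{pr}[Y_f>y]\le1,\qquad L=\ln\frac{n-l}{\epsilon l}\ge\ln\frac1\epsilon . \tag{2.1}$$

It forces $y\ge0$. The *pattern capacity* $M_\epsilon$ is the largest $M$ for which some integer $y$ satisfies (2.1). Replacing $Y_z$ and $Y_f$ by binomial variables with success probability $p_0$ defines $M_\epsilon^B$.

For $f=0$ the best choice is $y=0$. Then (2.1) reads $\mathrm{pr}[Y=0]\le e^{-L}$, and $Q$ is the ratio of the true to the binomial error probability.

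### 2.3. Dense potentiation and maximal memory load

Define

$$\Lambda=zp_0,\qquad a=\ln(\tilde p_0/p_0),\qquad v=Mp^2q(1-q),\qquad w=p(1+a).$$

We have $Mpq\le a\le\frac43Mpq$, so $v\asymp pa$. By *dense potentiation* we mean

$$p_0\to0,\qquad \liminf\Lambda>0,\qquad k\to\infty. \tag{D}$$

Under (D), the numbers $z$, $a$ and $Mq$ tend to infinity, $p=o(v)$, and $w\asymp v$.

*Maximal memory load* means, as in [8], that $M$ is the largest integer with $p_1^z\le e^{-L}$; we assume it is positive. Put

$$A=\ln(2+z/L),\qquad \tau=pLA .$$

At maximal load, $1-e^{-L/z}\le p_0<(1-e^{-L/z})/(1-pq)$. Since $x/(1+x)\le1-e^{-x}\le x$, it follows that

$$\Lambda\le\tfrac43L,\qquad a\le A,\qquad w=O(\tau/L). \tag{2.2}$$

If moreover $z/L\to\infty$, then

$$p_0\to0,\qquad \Lambda\asymp L,\qquad a\sim A,\qquad v\asymp\tau/L. \tag{2.3}$$

If also $q\to0$, both signs $\asymp$ in (2.3) become $\sim$.

## 3. The Willshaw–Palm distribution given the unit usage

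The *unit usage* $U\sim\mathrm{Bin}(M,q)$ is the number of stored pairs in which the content neuron is active. Given $U$, a set of $j$ synapses is silent with probability $\tilde p_0^jB(j)^U$, where

$$B(x)=(1-p)^x\ \ \text{(random activity)},\qquad B(x)=\prod_{i=0}^{k-1}\Big(1-\frac x{m-i}\Big)\ \ \text{(fixed activity)}.$$

In both cases $B(1)=1-p$. Put $W=\tilde p_0(1-p)^U$ and $R=W/p_0$. Then $E(Y\mid U)=zW=\Lambda R$ and $ER=1$.

### 3.1. Random pattern activity

Here $Y$ is $\mathrm{Bin}(z,W)$ given $U$, so everything depends on the fluctuations of $R$. Let $\hat p=-\ln(1-p)\in[p,p+p^2]$ and $\zeta=(U-Mq)/\sqrt{Mq(1-q)}$. Then

$$\ln R=-\rho\zeta-b,\qquad \rho=(\hat p/p)\sqrt v,\qquad 0\le b=Mq\hat p-a\le2v . \tag{3.1}$$

The inequality $b\ge0$ is Jensen's. If $Mq\to\infty$, then $\zeta$ converges in law to $N(0,1)$.

**Lemma 3.1.** *Assume (D). Let $t$ be a sequence with $\liminf t>0$, and put $V=t(1-R)$.*

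1. *If $v\to0$ and $t^2v\to\gamma<\infty$, then $V$ converges in law to $N(0,\gamma)$.*
2. *If $V\to0$ in probability, then $t^2v\to0$.*
3. *If $t\to\infty$ and $t^2v\to\infty$, then for each $K$ we have $\mathrm{pr}[|V|\le K]\to0$ and $\liminf\mathrm{pr}[V>K]\ge1/2$.*

*Proof.* In case 1 we have $p\to0$ and $tb\le2tv\to0$, and $\ln R\to0$ in probability. Hence $V-t\rho\zeta\to0$ in probability.

In case 2, $t\rho\zeta+tb=-t\ln R$ tends to zero in probability. As $\zeta$ has a nondegenerate limit, $t\rho\to0$.

In case 3, $|V|\le K$ eventually implies $|\ln R|\le2K/t$. This confines $\zeta$ to an interval of length $4K/(t\rho)\to0$. Finally, $\zeta\ge0$ implies $V\ge0$. □

### 3.2. Fixed pattern activity

The representation in the next lemma is that of [15], adapted to a partial cue and to synaptic noise.

**Lemma 3.2.** *Given $U$, the variable $Y$ is distributed as a sum of independent Bernoulli variables whose parameters $\theta_1,\dots,\theta_z$ satisfy*

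$$\sum_i\theta_i=zW,\qquad \Sigma:=\sum_i(\theta_i-W)^2\le\frac{4z^2W^2pU}{m}.$$

*Proof.* Let $P_u(x)=\sum_{j=0}^z\binom zj(-\tilde p_0)^jB(j)^ux^{m-j}$. Then $P_0(x)=x^{m-z}(x-\tilde p_0)^z$ and

$$P_{u+1}(x)=\frac{(m-k)!}{m!}\,x^kP_u^{(k)}(x).$$

By Rolle's theorem and induction, all zeros of $P_u$ lie in $[0,1]$. Thus $P_u(x)=x^{m-z}\prod_i(x-\theta_i)$ with $\theta_i\in[0,1]$. Comparing coefficients gives

$$E[(1+t)^Y\mid U=u]=\sum_j\binom zj\tilde p_0^jB(j)^ut^j=\prod_i(1+\theta_it).$$

The coefficients of $t$ and $t^2$ yield $\sum\theta_i=zW$ and

$$\Sigma=z(z-1)W^2\big(1-(B(2)/B(1)^2)^u\big).$$

Finally, $B(2)/B(1)^2=1-\frac k{(m-1)(m-k)}\ge1-4p/m$, and Bernoulli's inequality applies. □

In particular, the bounds (A.2) apply to $Y$ given $U$ in both models.

**Lemma 3.3.**

1. *The total variation distance between $p_{\rm Ph}$ and $p_{\rm Wh}$ is at most $4w\Lambda/k$.*
2. *In both models, $\mathrm{pr}[Y=0\mid U]\le(1-W)^z$.*
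3. *Let $W_*\to0$ be deterministic. For fixed activity assume $(zW_*)^2\ln(1/W_*)=o(m)$. Then $\mathrm{pr}[Y=0\mid U]\sim(1-W)^z$ uniformly on $\{W\le W_*\}$.*

*Proof.* The conditional laws agree when $U=0$. Otherwise $1-W\ge pU/(1+pU)$, so Ehm's inequality (A.1) bounds their distance by $4zW(1+pU)/m$. Since $W$ decreases in $U$,

$$E[W(1+pU)]\le p_0(1+Mpq)\le p_0(1+a).$$

This proves claim 1. Claim 2 is the inequality of arithmetic and geometric means.

Claim 3 is an equality for random activity. For fixed activity, $pU\le\ln(1/W)$ gives $\Sigma\le4(zW)^2\ln(1/W)/m$, which tends to zero uniformly on $\{W\le W_*\}$. The numbers $x_i=(\theta_i-W)/(1-W)$ thus satisfy $\sum x_i=0$ and $\sum x_i^2\to0$. Hence $\prod(1-\theta_i)/(1-W)^z=\prod(1-x_i)\to1$. □

### 3.3. Auto-association

In auto-association, address and content patterns coincide. The laws $p_{\rm Pa}$ and $p_{\rm Wa}$ of [8] have a further parameter $\sigma$, the probability that the neuron belongs to the cue. We assume $z<n$.

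Let $\sigma=0$. Then $p_{\rm Wa}$ equals $p_{\rm Wh}$ with $p=q$. Under fixed activity $k\ge2$, a pattern containing the neuron contains a uniform $(k-1)$-subset of the other $n-1$ units. So $p_{\rm Pa}$ equals $p_{\rm Ph}$ with $(k,m)$ replaced by $(k-1,n-1)$ and $q$ unchanged. We make this replacement in all definitions, so that $p_1$ is the exact load of the off-diagonal synapses.

Everything proved for hetero-association therefore applies when $\sigma=0$. We assume $\sigma=0$ until Lemma 5.4, which allows $\sigma=O(p)$ when $p\to0$.

We note in passing that the ordering $p_{01,\rm Pa}\le p_{01,\rm Ph}\le p_{01,\rm Wh}$, conjectured for $f=0$ in [8, section 3.5], is true. The second inequality is Lemma 3.3(2); compare [4, Theorem 15]. For the first, let $m=n$ and $l=k$, and take a uniform $k$-subset of the $n$ units. Delete the neuron if it is present, and a random element otherwise. The result is a uniform $(k-1)$-subset of the other units. This coupling makes the auto-associative potential the smaller one.

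## 4. Higher-order moments of the Willshaw–Palm distribution

Define

$$\psi(x)=M\ln(1-q+qB(x))-xM\ln(1-pq).$$

Then $\psi(0)=\psi(1)=0$, and $j$ given synapses are all silent with probability $p_0^je^{\psi(j)}$. Therefore

$$\mu_r:=E\prod_{i=1}^r\Big(\frac{I_i}{p_0}-1\Big)=\sum_{j=0}^r(-1)^{r-j}\binom rje^{\psi(j)} . \tag{4.1}$$

For random activity, $e^{\psi(x)}=ER^x$ and $\mu_r=E(R-1)^r$. The proof of (1.1) in [8] bounds an alternating sum term by term. We gain by keeping the cancellation inside (4.1).

### 4.1. Moment generating function

Let $F(t)=p_0e^{p_1t}+p_1e^{-p_0t}$ and $G(t)=e^{p_1t}-e^{-p_0t}$. Put $K_{d,r}=d!\,[t^d]\,G^rF^{z-r}$, where $[t^d]$ extracts a Taylor coefficient.

**Lemma 4.1.** *We have*

$$(-1)^d\Delta^{(d)}=\sum_{r=2}^{\min(d,z)}\binom zrp_0^r\,\mu_rK_{d,r}. \tag{4.2}$$

*For $0\le r\le\min(d,z)$ we have $K_{d,r}=O((1+\Lambda)^{\lfloor(d-r)/2\rfloor})$. Under (D), for $2\le r\le d$,*

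$$K_{d,r}\sim d!\sum_{i\le(d-r)/2}\frac{\Lambda^i}{i!}\,[t^d](e^t-1)^r(e^t-1-t)^i\asymp\Lambda^{\lfloor(d-r)/2\rfloor}. \tag{4.3}$$

*Proof.* Multiply the identities $e^{t(I_i-p_0)}=F+(I_i-p_0)G$ and take expectations. By exchangeability,

$$Ee^{t(Y-\Lambda)}=\sum_r\binom zrp_0^r\mu_rG^rF^{z-r}.$$

The term $r=0$ is the binomial generating function, and $\mu_1=0$. This gives (4.2).

Write $F=1+p_0H$, where $H=\sum_{j\ge2}p_1(p_1^{j-1}-(-p_0)^{j-1})t^j/j!$. Since $G=O(t)$ and $H=O(t^2)$,

$$K_{d,r}=d!\sum_{i\le(d-r)/2}\binom{z-r}ip_0^i\,[t^d]G^rH^i .$$

The coefficients of $G$ and $H$ are bounded, which gives the upper bound. Under (D) they converge to those of $e^t-1$ and $e^t-1-t$, and every coefficient appearing in (4.3) is positive. □

### 4.2. Correlations between synapses

Let $\partial$ denote the forward difference operator.

**Lemma 4.2.**

1. *For fixed $i\ge2$, $\psi^{(i)}(x)=O(ap^{i-1})$ uniformly in $|x|\le1/(10p)$.*
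2. *Under (D), $\partial^2\psi(j)\asymp v$ for each fixed $j\ge0$. If also $p\to0$, then $\partial^2\psi(j)\sim v$.*

*Proof.* In both models, $|B(x)-1|\le e^{2p|x|}-1$ for complex $x$. This is less than $1/2$ on the disc $|x|\le1/(5p)$. There $M\ln(1-q+qB(x))$ is analytic and bounded by $Mq$. Cauchy's estimate gives $\psi^{(i)}=O(Mqp^i)$ on the smaller disc, which is claim 1.

For claim 2, direct expansion gives

$$\partial^2\psi(j)=M\ln\Big(1+\frac{N_j}{(1-q+qB(j+1))^2}\Big),$$

$$N_j=q(1-q)\,\partial^2B(j)+q^2\big(B(j)B(j+2)-B(j+1)^2\big).$$

Write $B(j+1)=(1-\pi_j)B(j)$, where $\pi_j=p$ for random activity and $\pi_j=k/(m-j)$ for fixed activity. Then

$$N_j=q(1-q)B(j)\pi_j^2+O(q(\pi_{j+1}-\pi_j)),\qquad \pi_{j+1}-\pi_j=O(p^2/k).$$

As $k\to\infty$, we obtain $N_j\sim q(1-q)p^2(1-p)^j$, and the claim follows. □

**Lemma 4.3.** *Fix $r\ge2$.*

1. *If $p\to0$ and $w=O(1)$, then $\mu_r=O(w^{\lceil r/2\rceil})$ and $\mu_2=O(ap)$.*
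2. *Under (D), eventually $\mu_r>0$ and $\mu_2\ge cv$. If also $v\to0$, then $\mu_2\sim v$.*

*Proof.* Put $h_i=\partial^i\psi(0)$ and $\phi_i=e^{h_i}-1$. Newton's formula gives $\psi(j)=\sum_{i\ge2}\binom jih_i$. Hence, for $\Omega\subseteq\{1,\dots,r\}$,

$$e^{\psi(|\Omega|)}=\prod_{S\subseteq\Omega,\ |S|\ge2}(1+\phi_{|S|}).$$

Expand the product and apply inclusion–exclusion in (4.1). This yields

$$\mu_r=\sum_{\mathcal H}\prod_{S\in\mathcal H}\phi_{|S|}, \tag{4.4}$$

where $\mathcal H$ runs over the families of sets of size at least two whose union is $\{1,\dots,r\}$. Each such family has $\sum_{S\in\mathcal H}(|S|-1)\ge\lceil r/2\rceil$.

If $p\to0$ and $w=O(1)$, then Lemma 4.2(1) and the mean value theorem give $\phi_i=O(ap^{i-1})=O(w^{i-1})$. Claim 1 follows.

Now assume (D). The assertions about $\mu_2=e^{h_2}-1$ follow from Lemma 4.2(2). For positivity we may pass to a subsequence on which $v=O(1)$ or $v\to\infty$.

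If $v=O(1)$, then $p\to0$ and $\phi_2\asymp v$. For $i\ge3$ we have $\phi_i=O(v^{i-1}a^{2-i})=o(v^{i-1})$. Families consisting of pairs contribute at least $cv^{\lceil r/2\rceil}$ to (4.4), and all others contribute $o(v^{\lceil r/2\rceil})$.

If $v\to\infty$, Lemma 4.2(2) gives $\psi(j+1)-\psi(j)\ge cv$ for $1\le j<r$. The term $j=r$ then dominates (4.1). □

## 5. Comparison of Willshaw–Palm to binomial distribution

Sections 5.1–5.3 treat an arbitrary load, for both fixed and random activity.

### 5.1. Convergence of the central moments

**Theorem 5.1.**

1. *If $w(1+\Lambda)\to0$, then $\Delta^{(d)}=O(w(1+\Lambda)^{s+1})$.*
2. *Under (D), eventually $(-1)^d\Delta^{(d)}\ge cv\Lambda^{s+1}$. Moreover, $\Delta^{(d)}\to0$ if and only if $v\Lambda^{s+1}\to0$.*
3. *Under (D), if $\Lambda\to\infty$ and $v\Lambda\to0$, then $(-1)^d\Delta^{(d)}\sim C_dv\Lambda^{s+1}$, where*

$$C_{2s}=\frac{(2s)!}{2^s(s-1)!},\qquad C_{2s+1}=\frac{s+2}3\cdot\frac{(2s+1)!}{2^s(s-1)!}.$$

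*Proof.* Suppose $w(1+\Lambda)\to0$. Since $\lfloor r/2\rfloor+\lfloor(d-r)/2\rfloor\le s$, Lemmas 4.1 and 4.3 bound the $r$-th term of (4.2) by

$$O\big((w(1+\Lambda))^{\lceil r/2\rceil}(1+\Lambda)^s\big). \tag{5.1}$$

This proves claim 1.

Under (D), every term of (4.2) is eventually positive, and the term $r=2$ is at least $cv\Lambda^{s+1}$. Together with claim 1, this proves claim 2.

In claim 3, the terms $r\ge3$ are negligible by (5.1). The term $r=2$ is asymptotic to $\frac12\Lambda^2vK_{d,2}$, and $i=s-1$ dominates (4.3). The constants follow from

$$(e^t-1)^2(e^t-1-t)^{s-1}=2^{1-s}t^{2s}\Big(1+\frac{s+2}3t+\cdots\Big).\qquad\square$$

### 5.2. Probabilities of add-errors

**Theorem 5.2.** *Assume (D), and for fixed activity also $a\Lambda^2=o(m)$. Then $Q\to1$ if and only if $v\Lambda^2\to0$. If $\Lambda\to\infty$ and $v\Lambda^2\to\gamma\in[0,\infty]$, then $Q\to e^{\gamma/2}$.*

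*Proof.* Fix $K>1$. Both $(1-W)^z$ and the indicator of $\{R\le K\}$ decrease in $R$, and $\mathrm{pr}[R\le K]\ge1-1/K$. So

$$E[(1-W)^z;\,R\le K]\ge(1-1/K)\,E(1-W)^z .$$

Apply Lemma 3.3 with $W_*=Kp_0$ and then let $K\to\infty$. This gives $\mathrm{pr}[Y=0]\sim E(1-W)^z$, so it suffices to treat random activity. There

$$Q=E(1+V/z)^z,\qquad V=t(1-R),\qquad t=\Lambda/p_1 .$$

The function $h(x)=(1+x/z)^z-1-x$ is convex on $[-z,\infty)$, with minimum $h(0)=0$. For $\eta>0$ we have $h(\pm\eta)\to e^{\pm\eta}-1\mp\eta>0$. Since $Q-1=Eh(V)$, the limit $Q\to1$ forces $V\to0$ in probability. Lemma 3.1(2) then gives $v\Lambda^2\to0$.

Conversely, suppose $v\Lambda^2\to\gamma<\infty$, where $\gamma=0$ or $\Lambda\to\infty$. Then $v\to0$, and $V$ converges in law to $N(0,\gamma)$. Also

$$0\le(1+V/z)^z\le e^V\le R^{-t}.$$

We have $pt=O(v\Lambda^2/a)\to0$. Lemma 4.2(1) and $\psi(0)=\psi(1)=0$ therefore give

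$$\ln ER^{-2t}=\psi(-2t)=O(v\Lambda^2)=O(1).$$

By uniform integrability, $Q\to e^{\gamma/2}$.

If $\gamma=\infty$ and $\Lambda\to\infty$, Lemma 3.1(3) gives $\liminf Q\ge e^K/2$ for every $K$. □

### 5.3. Convergence in total variation

Let $D(x)$ be the total variation distance between $N(0,1)$ and $N(0,1+x)$. The function $D$ is continuous, $D(x)\to1$ as $x\to\infty$, and $D(x)\sim x/\sqrt{2\pi e}$ as $x\to0$.

**Theorem 5.3.**

1. *If $w\to0$, then $\delta=O(w\Lambda)$.*
2. *Under (D), $\delta\asymp\min\{1,v\Lambda\}$. If also $\Lambda\to\infty$, then $\delta\sim D(v\Lambda)$.*

*Proof.* We begin with random activity. Take $z$ independent Bernoulli($p_0$) variables, independent of $U$. Centre them and divide by $\sqrt{zp_0p_1}$ to obtain $\xi_1,\dots,\xi_z$. Put $T=\sqrt{\Lambda/p_1}\,(R-1)$. The likelihood ratio of $\mathrm{Bin}(z,W)$ to $\mathrm{Bin}(z,p_0)$, evaluated at the sum of the Bernoulli variables, is

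$$\ell=\prod_i(1+T\xi_i)=\sum_rT^re_r .$$

Here $e_r$ is the $r$-th elementary symmetric polynomial in the $\xi_i$. The $e_r$ are orthogonal, with $Ee_r^2\le1/r!$. Moreover,

$$2\delta=E_\xi|E_U\ell-1|,\qquad ET=0,\qquad ET^r=(\Lambda/p_1)^{r/2}\mu_r .$$

For $j=2,3$ we have

$$E_\xi\Big|\ell-\sum_{r<j}T^re_r\Big|\le4|T|^j. \tag{5.2}$$

For $|T|\le1$ this follows from orthogonality. For $|T|>1$ it follows from the triangle inequality and $E_\xi|\ell|=1$.

Taking $j=2$ gives $\delta\le2\Lambda\mu_2/p_1$. If $w\to0$, this is $O(w\Lambda)$, because $\mu_2=O(ap)$ and $p_1\ge a/(1+a)$. Lemma 3.3(1) extends the bound to fixed activity. This proves claim 1.

For claim 2, pass to a subsequence on which $\Lambda$ and $v\Lambda$ converge in $[0,\infty]$. By Lemma 3.3(1), the two models are within distance $o(v\Lambda)$. In the first two cases below it is therefore enough to treat random activity. We use the identities

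$$2e_2=e_1^2-\sum_i\xi_i^2,\qquad \sum_i\xi_i^2=1+\frac{(p_1-p_0)e_1}{\sqrt{\Lambda p_1}}. \tag{5.3}$$

*Case 1: $v\Lambda\to0$.* Lemma 4.3 gives $ET^2\sim v\Lambda$ and $E|T|^3\le(ET^4)^{3/4}=O((v\Lambda)^{3/2})$. By (5.2) with $j=3$,

$$2\delta=v\Lambda\,(E|e_2|+o(1)).$$

The variable $e_1$ converges in law to a standardized Poisson variable or, if $\Lambda\to\infty$, to a standard normal variable $Z$. Since $e_2$ is bounded in $L^2$, (5.3) shows that $E|e_2|$ has a positive limit. For $\Lambda\to\infty$ this limit is $\frac12E|Z^2-1|=2/\sqrt{2\pi e}$.

*Case 2: $\Lambda\to\infty$ and $v\Lambda\to x\in(0,\infty)$.* By Lemma 3.1(1), $(T,e_1)$ converges in law to an independent pair $(T_*,Z)$ with $T_*\sim N(0,x)$. By Skorokhod's theorem, applied to each coordinate, we may assume almost sure convergence.

We have $\max|\xi_i|\to0$ and $\sum\xi_i^2\to1$. So $\ell$, which is a function of $(T,e_1)$, converges to $\exp(T_*Z-T_*^2/2)$. Both variables have mean one, and Scheffé's lemma gives convergence in $L^1$. Averaging the limit over $T_*$ gives the density ratio of $N(0,1+x)$ to $N(0,1)$ at $Z$. Hence $\delta\to D(x)$.

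*Case 3: $\Lambda\to\infty$ and $v\Lambda\to\infty$.* In both models, given $U$, the variable $(Y-\Lambda)/\sqrt{\Lambda p_1}$ has mean $T$ and variance at most $R/p_1=O(1+|T|)$. By Lemma 3.1(3), its absolute value tends to infinity in probability. Its binomial counterpart is tight, so $\delta\to1$.

*Case 4: $\Lambda=O(1)$ and $v\Lambda\ge c$.* Here $a\Lambda^2=O(\ln m)$, so Theorem 5.2 applies to both models and gives $|Q-1|\ge c$. Since $p_1^z\ge c$, we obtain $\delta\ge p_1^z|Q-1|\ge c$. □

**Lemma 5.4.** *Theorems 5.1 and 5.3 remain true for auto-association if $p\to0$ and $\sigma=O(p)$.*

*Proof.* The synapse of a neuron onto itself is silent exactly when $U=0$ and noise has not switched it on. Give it the same noise bit as synapse 1. Its indicator $I_*$ then satisfies $I_*\le I_1$. The number of silent synapses has the law of $Y-\chi(I_1-I_*)$, where $\chi$ is an independent Bernoulli($\sigma$) variable.

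Thus $\delta$ changes by at most $\sigma p_0$. This is $O(w\Lambda)$, and it is $o(\min\{1,v\Lambda\})$ under (D).

The centred variable changes by at most $\chi+\sigma$. As $d-1\le2s$, the $d$-th central moment changes by

$$O\big(\sigma E(1+|Y-\Lambda|)^{d-1}\big)=O\big(p(1+\Lambda)^s+p|\Delta^{(2s)}|\big),$$

where $\Delta^{(2s)}$ refers to $\sigma=0$. This is within the bound of Theorem 5.1(1).

Under (D), comparing the positive terms in (4.2) by means of (4.3) gives $\Delta^{(2s)}=O(|\Delta^{(d)}|)$. Also $p\Lambda^s=o(v\Lambda^{s+1})$. The change is therefore $o(|\Delta^{(d)}|)$. □

### 5.4. Convergence at maximal memory load

For tail probabilities we use the size condition

$$L^2A=o(m)\quad\text{in the case of fixed activity.} \tag{F}$$

It holds whenever $\ln n=O(\ln m)$.

**Theorem 5.5.** *Consider any of the four Willshaw–Palm distributions at maximal memory load. For auto-association, use the conventions of section 3.3, and assume either $\sigma=0$, or $p\to0$ and $\sigma=O(p)$.*

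1. *For each fixed $d\ge2$,*

$$\Delta^{(d)}\to0\quad\text{if}\quad \frac km\,L^{\lfloor d/2\rfloor+1}\ln\Big(2+\frac zL\Big)\to0,$$

$$\delta\to0\quad\text{if}\quad \frac km\,L\,\ln\Big(2+\frac zL\Big)\to0 .$$

2. *Both conditions are necessary if $z/L\to\infty$ and $k\to\infty$. They are also necessary if $k=O(z)$ and $\ln n=O(\ln m)$.*
3. *Suppose $z/L\to\infty$, $k\to\infty$, $\sigma=0$, and (F) holds. Then $Q\to1$ if and only if $\tau L\to0$.*

*Proof.* Claim 1 follows from (2.2), Theorems 5.1(1) and 5.3(1), and Lemma 5.4.

If $z/L\to\infty$ and $k\to\infty$, then (2.3) gives (D) and $v\Lambda^j\asymp\tau L^{j-1}$. Theorems 5.1–5.3 and Lemma 5.4 now yield claim 3 and the first part of claim 2.

Finally let $k=O(z)$ and $\ln n=O(\ln m)$. Every subsequence has a further subsequence on which either the previous case applies or $k=O(\ln m)$. In the latter case both conditions hold, since $L$ and $A$ are $O(\ln m)$. □

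### 5.5. Storage capacity

We now return to hetero-association and determine the true capacity. Let $J(x)=x-1-\ln x$. For $\beta\in[0,\infty]$, let $x_\beta\in[0,1]$ solve $J(x)=\beta$. Write $p_{0\epsilon}$ and $p^B_{0\epsilon}$ for the values of $p_0$ at $M_\epsilon$ and $M^B_\epsilon$.

**Theorem 5.6.** *Let $f=0$ and $z/L\to\infty$, and assume (F).*

1. *If $\hat pL/A\to\beta\in[0,\infty]$, then $q\hat pM_\epsilon/A\to x_\beta$. Consequently, $M_\epsilon\sim M_\epsilon^B$ if and only if $p\to0$ and $pL/A\to0$.*
2. *If $q\to0$ and $\tau\to\tau_*\in[0,\infty]$, then*

$$\frac{p_{0\epsilon}}{p_{0\epsilon}^B}\to\frac{e^\omega}{1+\omega/2},\qquad \omega=\sqrt{1+2\tau_*}-1,$$

*where the limit is infinite for $\tau_*=\infty$.*

*Proof.* The probability $\mathrm{pr}[Y=0]$ increases with $M$. For claim 1, fix $x>0$ and take $M\sim xA/(q\hat p)$.

Suppose $x<x_\beta$, so that $J(x)>\beta$. The event $zW<2L$ means $\hat pU>A+O(1)$. By (A.2),

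$$\mathrm{pr}[Y=0]\le e^{-2L}+\exp\big(-(J(x)+o(1))A/\hat p\big)\le(\epsilon+o(1))e^{-L}.$$

So $M$ is admissible.

Suppose $x>x_\beta$, and put $u=\lceil(1+\eta)A/\hat p\rceil$ for a small $\eta>0$. On $\{U\ge u\}$ we have $zW\le Le^{-\eta A}=o(L)$. Lemma 3.3(3), with $W_*=L/z$, gives

$$\mathrm{pr}[Y=0]\ge e^{-o(L)}\,\mathrm{pr}[U\ge u].$$

If $\beta=0$, then $x>1$, and $\mathrm{pr}[U\ge u]\to1$ for small $\eta$. If $\beta>0$, we may assume $x<1$, so that $J(x)<\beta$. Now $L\to\infty$, hence $q\to0$, and (A.3) gives

$$\liminf\frac{\ln\mathrm{pr}[U\ge u]}L\ge-\frac{1+\eta}\beta\,J\Big(\frac x{1+\eta}\Big)>-1$$

for small $\eta$. In either case $M$ is inadmissible. This proves the limit.

By (2.3), $M^B_\epsilon\sim-A/\ln(1-pq)$. Along any subsequence on which $\beta$ exists, we therefore have

$$\frac{M_\epsilon}{M^B_\epsilon}=(x_\beta+o(1))\,\frac{-\ln(1-pq)}{q\hat p}.$$

Since $q\hat p+\ln(1-pq)=\sum_{j\ge2}(q-q^j)p^j/j\asymp qp^2$, the last factor is at most one, and it tends to one exactly when $p\to0$. Claim 1 follows.

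For claim 2, note that $zp^B_{0\epsilon}\sim L\to\infty$. Fix $\kappa>0$. Since $q\to0$, we can choose $M$ with $\Lambda\sim\kappa L$. Then $a\sim A$ and $vL\to\tau_*$.

Put $I(x)=x^2/(2\tau_*)$ for $x>0$, and $I(x)=0$ for $x\le0$. For each $x\ne0$,

$$L^{-1}\ln\mathrm{pr}[R\le e^{-x}]\to-I(x). \tag{5.4}$$

For $x<0$ this follows from Markov's inequality. For $x>0$ we use (3.1) and (A.4), which applies because $\rho\sqrt{Mq}\asymp a\to\infty$. If $\tau_*<\infty$, then $b\to0$ and $\rho^2\sim v\to0$, which gives (5.4). If $\tau_*=\infty$, then $\rho^{-2}=o(L)$, and the probability is at least $\mathrm{pr}[\zeta\ge x/\rho]=e^{-o(L)}$.

Lemma 3.3 gives, for every fixed $x$,

$$\mathrm{pr}[R\le e^{-x}]\,e^{-(\kappa e^{-x}+o(1))L}\le\mathrm{pr}[Y=0]\le Ee^{-\Lambda R}.$$

Split the last expectation at the points $R=e^{-i\eta}$, $0\le i\le N$, and apply (5.4). Letting $\eta\to0$ and $N\eta\to\infty$ afterwards, we obtain

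$$-L^{-1}\ln\mathrm{pr}[Y=0]\to\inf_x\big(\kappa e^{-x}+I(x)\big).$$

The infimum is $\kappa$ if $\tau_*=0$, and it is $0$ if $\tau_*=\infty$. Otherwise it is attained where $\kappa e^{-x}=x/\tau_*$, and it equals $(x+x^2/2)/\tau_*$. It increases strictly in $\kappa$, and it equals one when $x=\omega$, that is, when $\kappa=e^\omega/(1+\omega/2)$. Monotonicity in $M$ completes the proof. □

The last minimization is the one known from the Laplace transform of the lognormal law [1].

With false cue units, a common threshold must separate two distributions that both fluctuate with the unit usage. This causes an earlier transition.

**Theorem 5.7.** *Let $z/L\to\infty$ and $q\to0$, and assume (F). Suppose $f/z\to e^{-g}$ with $0<g<\infty$, and $\tau\to\tau_*\in[0,\infty]$. Then $M^B_\epsilon\sim A/(pq)$ and*

$$\frac{M_\epsilon}{M_\epsilon^B}\to x_*:=\min\Big\{1,\frac{g^2}{2\tau_*}\Big\}.$$

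*Proof.* Consider the binomial model first. If $Mpq\ge xA$ with $x>1$, then $\Lambda=o(L)$ and $p_1^z>e^{-L}$, so (2.1) fails. If $Mpq\sim xA$ with $0<x<1$, then $\Lambda/L\to\infty$, and $y=\lfloor e^{-g/2}\Lambda\rfloor$ satisfies (2.1) by (A.2). Hence $M^B_\epsilon\sim A/(pq)$.

It remains to show that $q\hat pM_\epsilon/A\to x_*$, because $\hat p\asymp p$ always and $\hat p\sim p$ when $x_*>0$. Put $\alpha=Mq\hat p$. Then $\rho^2=(1-q)\hat p\alpha$ and $\rho\sqrt{Mq}\asymp\alpha$. Below we always have $\alpha\to\infty$, so (A.4) applies to deviations of order $1+1/\rho$.

*Lower bound.* Let $\alpha\sim xA$ with $0<x<x_*$, and put $\lambda=z\tilde p_0e^{-\alpha}$. Then

$$\lambda/L\to\infty,\qquad zW=\lambda e^{-\rho\zeta},\qquad \rho^2\sim x\tau/L\to0.$$

Take $y=\lfloor\lambda e^{-g+\eta}\rfloor$ with $\eta>0$ small. Since $Y_f/\lambda\to e^{-g}$ in probability, $\mathrm{pr}[Y_f>y]\to0$. On $\{\rho\zeta\le g-2\eta\}$ we have $zW\ge e^\eta y$. By (A.2) and (A.4),

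$$\mathrm{pr}[Y_z\le y]\le e^{-c\lambda}+\exp\Big(-(1+o(1))\frac{(g-2\eta)^2}{2x\tau}L\Big)=o(e^{-L})$$

for small $\eta$. So (2.1) holds.

*Upper bound.* Suppose (2.1) holds along a subsequence with $\alpha\ge xA$ and $x>x_*$. Then $\mathrm{pr}[Y_z=0]\le e^{-L}$. If $x_*=1$, this contradicts Theorem 5.6(1). We may therefore assume $2x\tau_*>g^2$. Put

$$u_0=\Big\lceil Mq+\sqrt{2Mq/(1-\epsilon)}\Big\rceil,\qquad u_1=u_0+\lceil(g+2\eta)/\hat p\rceil .$$

Both numbers are asymptotic to $Mq$.

Chebyshev's inequality gives $\mathrm{pr}[U>u_0]\le(1-\epsilon)/2$, while (2.1) gives $\mathrm{pr}[Y_f\le y]\ge1-\epsilon$. As $Y_f$ is stochastically decreasing in $U$,

$$\mathrm{pr}[Y_f\le y\mid U=u_0]\ge(1-\epsilon)/2. \tag{5.5}$$

The means $\lambda_0=E(Y_f\mid U=u_0)$ and $\lambda_1=E(Y_z\mid U=u_1)$ eventually satisfy $\lambda_1\le e^{-\eta}\lambda_0$. We claim that

$$\mathrm{pr}[Y_z\le y\mid U=u_1]\ge c .$$

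It suffices to check this along subsequences of two kinds. If $\lambda_0\to\infty$, then (5.5) and Chebyshev's inequality give $y\ge(1-o(1))\lambda_0$. Markov's inequality then bounds the probability below by $1-e^{-\eta}-o(1)$. If $\lambda_0=O(1)$, Lemma 3.3(3) gives $\mathrm{pr}[Y_z=0\mid U=u_1]\ge c$, and $y\ge0$.

By monotonicity in $U$ and (A.4),

$$\mathrm{pr}[Y_z\le y]\ge c\,\mathrm{pr}\Big[\zeta\ge\frac{g+2\eta}\rho+O(1)\Big]\ge\exp\Big(-\Big(\frac{(g+2\eta)^2}{2x\tau_*}+o(1)\Big)L\Big).$$

For small $\eta$ this exceeds $e^{-L}$, contradicting (2.1). □

### 5.6. Admissible activities and numerical evaluations

Table 5.1 expresses the conditions in terms of $k$. It assumes hetero-association, $z\asymp k$, $k/\ln m\to\infty$ and $\ln n=O(\ln m)$. All conditions hold if $k\le m/\ln^{d+4}m$. For larger $k$ we have $A\sim\ln m$, and $L\sim\ln(n/k)$ in the symmetric case, which gives the entries.

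**Table 5.1.** *Necessary and sufficient conditions for the binomial theory to be asymptotically exact. The first three rows refer to maximal load.*

| Quantity | $L\asymp\ln m$ | $m=n,\ k=l=o(n)$ |
|---|---|---|
| $d$-th central moment | $k=o(m/\ln^{s+2}m)$ | $k=o\big(n/(\ln n\,(\ln\ln n)^{s+1})\big)$ |
| add-error probability, $f=0$ | $k=o(m/\ln^3m)$ | $k=o\big(n/(\ln n\,(\ln\ln n)^2)\big)$ |
| law in total variation | $k=o(m/\ln^2m)$ | $k=o\big(n/(\ln n\,\ln\ln n)\big)$ |
| silent fraction $p_{0\epsilon}$, $f=0$ | $k=o(m/\ln^2m)$ | $k=o\big(n/(\ln n\,\ln\ln n)\big)$ |
| capacity, $f/z\to e^{-g}$ | $k\le(\frac{g^2}2+o(1))\frac m{L\ln m}$ | $k\le(\frac{g^2}2+o(1))\frac n{\ln n\,\ln\ln n}$ |
| capacity, $f=0$ | $k=o(m)$ | every $k=o(n)$ |

The second row accounts for the computations in [8, Fig. 5.1c], which indicate convergence at $k=n/\log^2n$ and divergence at $k=n/\log n$.

Theorem 5.6 also determines the compression capacities of [8, section 2.4]. These are $C^I=C/\mathsf h(p_{0\epsilon})$ and, for dense potentiation, $C^S=C/p_{0\epsilon}$. Here $\mathsf h$ is the binary entropy, and $C$ is $M_\epsilon/m$ times the information transmitted per content neuron.

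Assume the hypotheses of Theorem 5.6(2) with $\tau_*<\infty$. A neuron fires with probability at most $2q$, and a neuron that does not fire is always correct. The transmitted information is thus $\mathsf h(q)-O(q)\sim\mathsf h(q)$ in both the true and the binomial model. Also $M_\epsilon\sim M_\epsilon^B$. Hence the ratios of $C^I$ and $C^S$ to their binomial estimates tend to $(1+\omega/2)e^{-\omega}$.

Table 5.2 evaluates this limit formula at finite size, with $\tau$ in place of $\tau_*$. No parameter is fitted. The comparison is only an illustration, since we prove no finite-size error bound.

**Table 5.2.** *Ratio of true to binomial $C^I$ for $m=n=10^5$, $k=l$, $z=k/2$, $\tilde p_0=1$, $\epsilon=0.01$.*

| $k$ | $\tau$ | limit formula | reported in [8, section 5.5] |
|---|---|---|---|
| $n^{1/2}$ | 0.093 | 0.96 | about 0.95 |
| $n^{2/3}$ | 0.88 | 0.69 | about 0.70 |
| $n^{3/4}$ | 2.48 | 0.41 | about 0.40 |

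## 6. Conclusions

The range of the binomial theory depends on the quantity it is asked to predict. In the settings of Table 5.1, the distribution and the fraction of silent synapses are predicted correctly exactly when $\tau\to0$. The error probability needs $\tau L\to0$, and the $d$-th central moment needs $\tau L^{\lfloor d/2\rfloor}\to0$. The pattern capacity is correct for all sublinear activities if the cue has no false units, and only up to $\tau=g^2/2$ if a fraction $e^{-g}$ of it is false. Fixed and random activity have the same thresholds.

The capacity results concern one-step retrieval with a common threshold. We have not treated iterative retrieval or thresholds adapted to the unit usage [3].

## Appendix A. Lemmas

Let $S$ be a sum of $N$ independent Bernoulli variables with parameters $\theta_i$, and write $\lambda=N\bar\theta=ES$. For $0<\bar\theta<1$, Ehm's theorem [6] implies

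$$d_{\rm TV}\big(S,\mathrm{Bin}(N,\bar\theta)\big)\le\frac{\sum_i(\theta_i-\bar\theta)^2}{(N+1)\bar\theta(1-\bar\theta)} . \tag{A.1}$$

For $0<\eta<1$ and $u>\lambda$, elementary estimates and Chernoff's bounds give

$$\mathrm{Var}\,S\le\lambda,\quad \mathrm{pr}[S=0]\le e^{-\lambda},\quad \mathrm{pr}[S\le(1-\eta)\lambda]\le e^{-\eta^2\lambda/2},\quad \mathrm{pr}[S\ge u]\le e^{-uJ(\lambda/u)} . \tag{A.2}$$

Now let $U\sim\mathrm{Bin}(M,q)$ with $q\le1/2$ and $Mq\to\infty$. If $q\to0$ and $u\asymp Mq$ is an integer, Stirling's formula gives

$$\mathrm{pr}[U=u]\ge\frac{((M-u)q)^u}{u!}(1-q)^M=\exp\big(-uJ(Mq/u)+o(u)\big). \tag{A.3}$$

The standardized variable $\zeta$ satisfies the moderate deviation estimate

$$\ln\mathrm{pr}[\zeta\ge x]\sim-x^2/2\qquad\text{if } x\to\infty\text{ and } x=o(\sqrt{Mq}). \tag{A.4}$$

This follows from the Gärtner–Ellis theorem [5], since $\ln Ee^{tx\zeta}\sim t^2x^2/2$ for each fixed $t\ne0$. For bounded $x$, the central limit theorem keeps the probability away from zero; references to (A.4) include this case.

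## References

[1] S. Asmussen, J. L. Jensen, and L. Rojas-Nandayapa. On the Laplace transform of the lognormal distribution. *Methodol. Comput. Appl. Probab.*, 18:441–458, 2016.

[2] J. T. Buckingham and D. J. Willshaw. Performance characteristics of associative nets. *Network*, 3:407–414, 1992.

[3] J. T. Buckingham and D. J. Willshaw. On setting unit thresholds in an incompletely connected associative net. *Network*, 4:441–459, 1993.

[4] J. Burns. On occupancy moments and Bloom filter efficiency. arXiv:1908.04810, 2019.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[6] W. Ehm. Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett.*, 11:7–16, 1991.

[7] V. Gripon, J. Heusel, M. Löwe, and F. Vermet. A comparative study of sparse associative memories. arXiv:1512.08892, 2015.

[8] A. Knoblauch. Neural associative memory and the Willshaw–Palm probability distribution. *SIAM J. Appl. Math.*, 69:169–196, 2008.

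[9] A. Knoblauch, G. Palm, and F. T. Sommer. Memory capacities for synaptic and structural plasticity. *Neural Computation*, 22:289–341, 2010.

[10] M. Löwe and F. Vermet. On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217, 2026.

[11] G. Palm. On associative memory. *Biol. Cybern.*, 36:19–31, 1980.

[12] G. Palm and F. T. Sommer. Associative data storage and retrieval in neural nets. In *Models of Neural Networks III*, pages 79–118. Springer, 1996.

[13] B. Roos. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Teor. Veroyatnost. i Primenen.*, 45(2):328–344, 2000.

[14] K. Steinbuch. Die Lernmatrix. *Kybernetik*, 1:36–45, 1961.

[15] V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in the equiprobable scheme of group disposal of particles. *Teor. Veroyatnost. i Primenen.*, 27(4):684–692, 1982.

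[16] D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins. Non-holographic associative memory. *Nature*, 222:960–962, 1969.

[17] L. Yu, F. Daly, and O. Johnson. A negative binomial approximation in group testing. arXiv:2203.07803, 2022.
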